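# The Order of Recursion in Proof Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espírito Santo, Matthes and Pinto describe the solution space of an implicational sequent by a finite term with fixed points at atomic types, whose semantics relies on an operation called co-contraction. We ask what it costs to do without this operation. For a sequent of order $m\geq3$, ordinary recursion at types of order $m-2$ can replace it. Our main result is that no lower order can, provided the sequent is *recurrent*: no hypothesis ever becomes unusable during the search. All sequents over one atom are recurrent.

If, in addition, every sequent met in the search is provable, we determine the order needed to generate just the finite proofs. It is $m-3$ if $m$ is odd and no hypothesis takes more than one argument, and $m-2$ otherwise. Both lower bounds hold even for infinite nondeterministic terms with cuts, as long as their subterms have boundedly many free hypotheses. As an application, no simple type over one atom maps onto all inhabited ones by λ-definable functions.

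## 1 Introduction

A search for proofs keeps making new assumptions. In propositional logic they are drawn from a finite stock of formulas, so the repetitions can be ignored if only provability matters. If the proofs themselves matter, every copy of an assumption is a different variable, and a finite description of the search has to keep an unbounded number of variables within reach.

Espírito Santo, Matthes and Pinto [4] gave such a description for intuitionistic implication. They represent the *solution space* of a sequent by an infinite λ-term with sums, a *Böhm forest*, and prove that it is the meaning of a finite term with fixed points. The fixed points are taken at atomic types only. The growth of the context is handled in the semantics, by *co-contraction*, which redistributes the uses of a hypothesis over its copies.

One would like to improve this theorem by using only β-reduction and ordinary recursion. This is possible if the fixed points take parameters: the copies of a hypothesis can be passed along as a single sum. For a sequent of order $m\geq 3$, the resulting recursion has order at most $m-2$ (Proposition 5). The question is whether a better encoding could stay at atomic types, as [4] does, or at least at some fixed order.

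Our main result, Theorem 15, says that it cannot. For every recurrent sequent, and so for every sequent over one atom, the order $m-2$ is optimal. For recurrent sequents whose search meets only provable sequents, the theorem also gives the exact order needed if we disregard infinite branches and only ask for the finite proofs. This saves one order for a syntactically described class of sequents, and nothing for the others. For instance, the double negation of Peirce's law, the example by which [4] motivates co-contraction, needs order exactly 3 for its solution space and exactly 2 for its proofs.

The lower bounds do not depend on the description being finite, or even computable. We prove them for arbitrary infinite terms with cuts, subject only to a bound on the number of free hypotheses of a subterm, which we call the *width*. For the finite proofs there is a sharp threshold (Corollary 16). At the critical order, constant width suffices. Below it, the proofs of size at most $n$ require width linear in $n$, just as if no cuts were allowed.

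The idea is the following. A term of small width must pack most hypotheses into the arguments of cuts. When control enters such a package, whatever is needed from outside has to be handed over as an argument, hence at a lower order. We construct proofs in which two chains of hypotheses are used in alternation, and show that each alternation costs one order.

Section 2 recalls solution spaces. Section 3 has the representations by typed recursion, and Section 4 proves their optimality. Related work, in particular that of Joly [7] and Longley [9], is discussed in Section 5, together with open questions.

## 2 Background

Formulas, also called types, are built from atoms $p,q,\dots$ with $\supset$. Every formula can be written uniquely as

$$H=(\vec C_1\supset q_1)\supset\cdots\supset(\vec C_n\supset q_n)\supset q.\tag{1}$$

We call $n$ the *arity* of $H$, the atom $q$ its *target*, and the members of the lists $\vec C_j$ its *successors*. The *order* is given by $\mathrm{ord}(p)=0$ and $\mathrm{ord}(A\supset B)=\max(\mathrm{ord}(A)+1,\mathrm{ord}(B))$. The successors of $H$ have order at most $\mathrm{ord}(H)-2$, and this value is attained if $\mathrm{ord}(H)\geq2$. Variables carry types, and we apply these notions to variables and terms through their types.

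A sequent $\Gamma\Rightarrow\vec A\supset p$ has the same proofs as $\Gamma,\vec x:\vec A\Rightarrow p$, up to initial abstractions. We identify the two and work with sequents $\sigma=(\Gamma\Rightarrow p)$ whose goal is an atom. If $\Gamma$ declares the formulas $\vec A$, the order of $\sigma$ is $\mathrm{ord}(\vec A\supset p)$.

The *local formulas* of $\sigma$ are obtained from the formulas of $\Gamma$ by taking successors one or more times. If $\sigma$ has order $m\geq3$, their greatest order is $m-3$. If $m\leq2$, there are none. As in [13], $\sigma$ is *small* if all formulas of $\Gamma$ and all local formulas have arity at most 1, and *large* otherwise.

Böhm forests of atomic type are given coinductively by

$$N::=_{co}E_1+\cdots+E_a\qquad\qquad E::=_{co}x\langle\lambda\vec z_1.N_1,\dots,\lambda\vec z_n.N_n\rangle .$$

An expression $E$ is an *application* with *head* $x$. If $x$ has type (1), then $\vec z_j$ has types $\vec C_j$, the forest $N_j$ has type $q_j$, and $E$ has type $q$. Sums are finite and are treated as sets, and $\mathbb O$ is the empty sum. Bound variables may be renamed, and we keep them distinct along each branch and distinct from the free variables.

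A *proof* of $\Gamma\Rightarrow p$ is a finite forest of type $p$, with free variables in $\Gamma$, in which every sum has exactly one summand. Thus the proofs are the η-long β-normal terms. The *size* of a proof is its number of applications.

**Definition 1 (Solution space [4]).** With $H$ ranging over formulas of the form (1) with target $q$,

$$\mathcal S(\Delta\Rightarrow q):=\sum_{(x:H)\in\Delta}x\big\langle\lambda\vec z_j.\,\mathcal S(\Delta,\vec z_j:\vec C_j\Rightarrow q_j)\big\rangle_j .$$

The passage from $\Delta\Rightarrow q$ to one of the sequents $\Delta,\vec z_j:\vec C_j\Rightarrow q_j$ is a *search step*. A sequent is *reachable* from another if it is obtained by zero or more search steps. Every proof of $\sigma$ arises from $\mathcal S(\sigma)$ by choosing summands.

**Definition 2.** A sequent $\sigma$ is

1. *recurrent* if, for every $\tau$ reachable from $\sigma$ and every variable $x$ declared in $\tau$, some sequent reachable from $\tau$ has the target of $x$ as its goal;
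2. *trim* if every sequent reachable from $\sigma$ has a proof.

A sequent over one atom is always recurrent. By weakening, it is trim as soon as it is provable. A lower bound in terms of the order needs some assumption like recurrence, since a hypothesis that can never be used may have any order.

**Example 3.** The double negation of Peirce's law is the sequent

$$x:(((p\supset q)\supset p)\supset p)\supset q\ \Rightarrow\ q .$$

It is small and has order 5. Its local formulas are $(p\supset q)\supset p$ and $p$. At goal $q$, using $x$ introduces some $y:(p\supset q)\supset p$ and leads to goal $p$. There, using $y$ introduces some $z:p$ and leads back to $q$. So the sequent is recurrent. It is also trim: the term $t=x\langle\lambda y.y\langle\lambda z.x\langle\lambda y'.z\rangle\rangle\rangle$ proves the reachable sequents with goal $q$, and $y\langle\lambda z.t\rangle$ proves the others.

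## 3 Representation of proof search by typed recursion

### 3.1 The calculus λY with sums

The *λY-terms* are the finite simply typed λ-terms with constants $Y_A:(A\supset A)\supset A$ and, at atomic types, a constant $\mathbb O$ and a binary sum. At other types, $\mathbb O$ and $M+M'$ abbreviate $\lambda\vec v.\mathbb O$ and $\lambda\vec v.M\vec v+M'\vec v$. The *recursion order* of a term is the greatest $\mathrm{ord}(A)$ such that $Y_A$ occurs in it, or 0 if there is none. A finite system of recursive equations can be solved by nested uses of $Y$ at the types of its unknowns.

Terms of atomic type are evaluated by the following steps, applied at the root:

$$(\lambda x.M)M'\vec K\to M[M'/x]\vec K,\qquad Y M\vec K\to M(YM)\vec K,\qquad M_1+M_2\to M_i .$$

If $M\to^*xK_1\cdots K_n$, we call $x\langle\lambda\vec z_j.K_j\vec z_j\rangle_j$ a *head form* of $M$. Here the $\vec z_j$ are fresh and $K_j\vec z_j$ has atomic type.

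**Definition 4.** *Covering* is the largest relation between terms and forests with the following property: if $M$ is related to $N$, then each summand $x\langle\lambda\vec z_j.N_j\rangle_j$ of $N$ is matched by a head form $x\langle\lambda\vec z_j.M_j\rangle_j$ of $M$, with $M_j$ related to $N_j$ for all $j$.

*Denotation* is the largest relation with this property in which, conversely, each head form of $M$ is matched by a summand of $N$.

A term of type $p$ with free variables in $\Gamma$ *generates the proofs* of $\Gamma\Rightarrow p$ if it covers each of them.

A term that denotes $\mathcal S(\sigma)$ covers it, and a term that covers $\mathcal S(\sigma)$ covers every proof of $\sigma$. Generation needs no soundness condition, since evaluation preserves types. All three notions depend only on the η-long Böhm tree of the term, computed with $+$ and $\mathbb O$ as inert symbols. They are therefore invariant under *conversion*, by which we mean β, η and the unfolding of $Y$.

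### 3.2 Solution spaces

In its simplest form, the co-contraction lemma of [4] obtains the solution space for $\Gamma,x_1:A,x_2:A$ from that for $\Gamma,y:A$ by putting $x_1+x_2$ in place of $y$. Our first representation lets β-reduction perform this substitution.

**Proposition 5.** For every sequent $\sigma$ of order $m$, the forest $\mathcal S(\sigma)$ is denoted by a λY-term of recursion order at most $\max(m-2,0)$.

*Proof.* Let $\sigma=(\Gamma\Rightarrow p)$ have local formulas $L_1,\dots,L_a$, and take variables $u_i:L_i$. Write $\vec u\oplus\vec z$ for the list of arguments whose $i$-th member is the sum of $u_i$ and the variables of type $L_i$ in $\vec z$. For each atom $q$ of $\sigma$, put

$$F_q=\lambda\vec u.\sum_h h\,\big(\lambda\vec z_1.F_{q_1}(\vec u\oplus\vec z_1)\big)\cdots\big(\lambda\vec z_n.F_{q_n}(\vec u\oplus\vec z_n)\big).$$

Here $h$ ranges over the variables of $\Gamma$ and of $\vec u$ with target $q$, and the type of $h$ is written as in (1). The unknowns have order at most $\max(m-2,0)$.

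Let $\Delta$ extend $\Gamma$ by declarations of local formulas, and let $U_i$ be a sum of $\mathbb O$ and all variables of type $L_i$ in $\Delta\setminus\Gamma$. Up to conversion, the head forms of $F_q\vec U$ are exactly the $x\langle\lambda\vec z_j.F_{q_j}(\vec U\oplus\vec z_j)\rangle_j$, for $x$ in $\Delta$ with target $q$. The list $\vec U\oplus\vec z_j$ is to $\Delta,\vec z_j:\vec C_j$ what $\vec U$ is to $\Delta$. By coinduction, $F_q\vec U$ denotes $\mathcal S(\Delta\Rightarrow q)$. In particular, $F_p\vec{\mathbb O}$ denotes $\mathcal S(\sigma)$. ∎

**Example 6 (Example 3 continued).** The solution space is denoted by $F_q\,\mathbb O\,\mathbb O$, where

$$F_q=\lambda uv.\,x\big(\lambda y.F_p\,(u+y)\,v\big),\qquad F_p=\lambda uv.\,u\big(\lambda z.F_q\,u\,(v+z)\big)+v .$$

Since $u$ has order 2, the recursion order is 3.

### 3.3 Finite proofs: small case

A proof of a small sequent has a single branch, so it uses only one variable of atomic type. A generator can guess where this variable comes from and forget all other atomic hypotheses. If the order is odd, this lowers the order of the recursion.

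**Proposition 7.** The proofs of a small sequent of odd order $m\geq3$ are generated by a λY-term of recursion order at most $m-3$.

*Proof.* Let the sequent be $\Gamma\Rightarrow p$. A non-atomic formula that is local or declared in $\Gamma$ has the form $H=(\vec C\supset q')\supset q$. For such $H$ and for $x:H$, define recursively

$$H^-:=(\vec C^{\,-}\supset q')\supset q,\qquad\qquad x^-:=\lambda v.\,x(\lambda\vec z.\,v\,\vec z^{\,-})\ :\ H^- .$$

The lists $\vec C^{\,-}$ and $\vec z^{\,-}$ are formed by deleting the atomic members and applying $(\cdot)^-$ to the others. By induction, $\mathrm{ord}(H^-)$ is odd and at most $\mathrm{ord}(H)$.

Let $L_1,\dots,L_a$ be the non-atomic local formulas, and take $u_i:L_i^-$. As $m-3$ is even, each $u_i$ has order at most $m-4$. For $d\geq0$ and an extension $\Theta$ of $\Gamma$ by local formulas, put

$$\begin{aligned}G^d_{\Theta,q}=\lambda\vec u.\ &\sum_{(x:q)\in\Theta}x\ +\ \sum_h h\big(\lambda\vec w.\,G^d_{\Theta,q'}(\vec u\oplus\vec w)\big)\\ &+\sum_{(x:H)\in\Theta}x\big(\lambda\vec z.\,G^{d-1}_{(\Theta,\vec z:\vec C),q'}\,\vec u\big).\end{aligned}$$

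In the last two sums, $H=(\vec C\supset q')\supset q$. The term $h$ ranges over the $x^-$ with $(x:H)\in\Theta$ and the $u_i$ with $L_i=H$. The variables $\vec w$ have types $\vec C^{\,-}$, and $\oplus$ adds to $u_i$ those that stand for an occurrence of $L_i$ in $\vec C$. The third sum is omitted if $d=0$. For fixed $d$ and $\Theta$ this is a finite system, indexed by the atoms of the sequent. By recursion on $d$ we obtain λY-terms of recursion order at most $m-3$.

Let $\Delta$ extend $\Theta$ by local formulas, and let $t$ be a proof of $\Delta\Rightarrow q$. The *thread* of $t$ is the sequence of variables $y_0,\dots,y_l$ such that $y_l$ is the leaf of $t$, each $y_{i+1}$ is bound at an application with head $y_i$, and $y_0$ is free in $t$. Let $U_i$ be a sum of $\mathbb O$ and all $z^-$ with $(z:L_i)\in\Delta\setminus\Theta$. We prove by induction on $t$:

> if $y_0$ is declared in $\Theta$ and $l\leq d$, then $G^d_{\Theta,q}\vec U$ covers $t$.

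Case $t=y_0$. Use the first sum.

Case $t=x\langle\lambda\vec z.t'\rangle$ with $l\geq1$ and $y_1$ in $\vec z$. Then $x=y_0$ and $d>0$, and the thread of $t'$ is $y_1,\dots,y_l$. Use the third sum and the induction hypothesis, with $\vec z$ added to both $\Theta$ and $\Delta$.

Otherwise $t=x\langle\lambda\vec z.t'\rangle$, and $t'$ has the same thread as $t$. Either directly or through some $U_i$, the second sum offers

$$x^-\big(\lambda\vec w.\,G^d_{\Theta,q'}(\vec U\oplus\vec w)\big)\ =_\beta\ x\big(\lambda\vec z.\,G^d_{\Theta,q'}(\vec U\oplus\vec z^{\,-})\big).$$

The induction hypothesis applies, with $\vec z$ added to $\Delta$ only.

Orders decrease along a thread, so $l\leq m$. Hence $G^m_{\Gamma,p}\vec{\mathbb O}$ generates the proofs. ∎

## 4 Optimality of the representations

We first introduce the class of descriptions to which the lower bounds apply. We then isolate a pattern that cuts of low order cannot produce, and finally find this pattern in solution spaces and in proofs.

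### 4.1 Coinductive terms with cuts

We use two sorts of typed variables: *hypotheses* $x,y,z,w$, which are the variables of forests, and *parameters* $u$, which are the ones substituted for. *Expressions* $e$ and *operands* $P$ are given by

$$\begin{aligned}e&::=_{co}\ e_1+\cdots+e_n\ \mid\ x\langle\lambda\vec z_1.e_1,\dots,\lambda\vec z_n.e_n\rangle\ \mid\ P\langle P_1,\dots,P_n\rangle\\ P&::=_{co}\ u\ \mid\ \lambda\vec u.e\end{aligned}$$

Everything is simply typed, over any atoms, and expressions have atomic types. All lists are finite and may be empty. An expression $(\lambda\vec u.e)\langle\vec P\rangle$ is a cut, with the types of $\vec u$ as cut formulas.

**Definition 8.** A *program* is an expression without free parameters. It has *order at most $k$* if all its parameters have order less than $k$. It has *width at most $s$* if each of its subexpressions has at most $s$ free hypotheses.

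Programs are evaluated at the root by

$$e_1+\cdots+e_n\to e_i,\qquad\qquad(\lambda\vec u.e)\langle\vec P\rangle\to e[\vec P/\vec u].$$

The head forms of a program are its reducts of the form $x\langle\dots\rangle$, and covering is as in Definition 4. Nothing is assumed about the number of parameters or the order of the hypotheses, and a program need not be regular or computable.

**Lemma 9 (Unfolding).** For every λY-term of atomic type and recursion order at most $k$, there is a program of finite width and order at most $k$ that covers the same forests.

*Proof.* Bring the term to η-long β-normal form, treating $Y$ as inert, and name its bound variables apart. Each $Y_A$ now occurs in a subterm $Y_A(\lambda f.R)\vec K$ of atomic type, with $R:A$. Call such an $f$ a recursion variable.

We sort the other variables from the root downwards. The free variables are hypotheses, and so are the variables bound at the front of an argument of a hypothesis. The rest are parameters. A parameter is thus bound at the front of some $R$, of some $K_i$, or of an argument of a recursion variable or parameter. By induction on the depth of its binder, its order is less than $k$.

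Replace each $Y_A(\lambda f.R)$, innermost first, by the infinite term $R^\infty$ that satisfies $R^\infty=R[R^\infty/f]$. This unfolding preserves the Böhm tree and yields a program of order at most $k$. No renaming is needed, since no free variable of $Y_A(\lambda f.R)$ is bound in $R$. So the program is written with finitely many names, and its width is finite. ∎

**Example 10.** Finite width allows hypotheses of any order to be renamed in a recursive call at no cost. For $A=\vec C\supset p$ and $h:A\supset A$, the Böhm tree of $Y_A\,h\,\vec x$ is

$$T(\vec x)=h\langle\lambda\vec x\,'.T(\vec x\,'),\ \vec x\,\rangle ,$$

with the arguments $\vec x$ η-expanded. It is a program of finite width and order 0, whatever the order of $A$.

### 4.2 Boxes and zigzags

To follow hypotheses through an evaluation, we mark the operands that have been passed as arguments. We add operands $[P]$, called *boxes*. The type and order of $[P]$ are those of $P$.

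Fix a program of order at most $k$ and width at most $s$. Its *states* are the expressions obtained from it by finitely many of the following steps at the root:

$$\begin{array}{lrcl}
\text{(choose)}& e_1+\cdots+e_n&\leadsto&e_i\\
\text{(cut)}&(\lambda\vec u.e)\langle P_1,\dots,P_n\rangle&\leadsto&e\big[\,[P_1]/u_1,\dots,[P_n]/u_n\big]\\
\text{(open)}&[P]\langle Q_1,\dots,Q_n\rangle&\leadsto&P\langle[Q_1],\dots,[Q_n]\rangle\\
\text{(descend)}&x\langle\dots,\lambda\vec z.e,\dots\rangle&\leadsto&e\qquad(\vec z\text{ fresh}).
\end{array}$$

A state covers a forest if it does so after erasing the brackets. An evaluation step of the erased state is simulated by finitely many (open) steps followed by one (choose) or (cut) step. By induction on depth we therefore have:

> $(\ast)$ If a state $e$ covers $N$, and $x\langle\lambda\vec z_j.N_j\rangle_j$ is an application at any depth in $N$, then $e\leadsto^*x\langle\lambda\vec z_j.e_j\rangle_j$ with $e_j$ covering $N_j$ for all $j$.

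A hypothesis is *exposed* in an expression or operand $T$ if it has a free occurrence in $T$ outside all boxes of $T$. It is *$\ell$-hidden* in $T$ if each of its free occurrences lies inside some box of order less than $\ell$. In particular, a 0-hidden hypothesis does not occur free.

**Lemma 11.** In every state:

1. there is no free parameter, and no variable occurrence inside a box is bound outside that box;
2. all parameters and boxes have order less than $k$;
3. at most $s$ hypotheses are exposed in any one subexpression or operand.

*Proof.* The three properties hold for the program itself, and we check that the steps preserve them.

For 1, new boxes are formed from operands that stand under no binder, and substitution avoids capture. Note a consequence of 1: in a (cut) step, the occurrences of $\vec u$ in $e$ lie outside all boxes, so the boxes of $e$ do not change.

For 2, a box formed by (cut) has the type of a parameter. A box formed by (open) has smaller order than the box being opened.

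For 3, only (cut) and (open) create new subterms. After (cut), each subterm is a subterm of some $P_i$, or a box, or the result of substituting boxes for parameters in a subterm $T$ of $e$. Nothing is exposed in a box, and in the last case the exposed hypotheses are those of $T$. After (open), the new subterms are the boxes $[Q_i]$ and the whole state, whose exposed hypotheses are those of $P$. ∎

A hidden hypothesis can become exposed again when a box is opened. The next lemma says what this does to a hypothesis that was outside all boxes.

**Lemma 12 (Separation).** Let $x\neq y$, and let $e$ be a state in which $x$ is $\ell$-hidden and $y$ occurs in no box. If $e\leadsto^*e'=x\langle\dots\rangle$, then $\ell\geq1$ and $y$ is $(\ell-1)$-hidden in $e'$.

*Proof.* The variables freed by (descend) are taken different from $x$ and $y$. Hence $x$ occurs free in $e$, and so $\ell\geq1$.

For each state on the way from $e$ to $e'$, we colour the state itself and each of its boxes either *old* or *new*. A position has the colour of the innermost box around it, or that of the state if there is no such box. Thus a box has a colour of its own, and stands at a position that may have the other colour. We maintain three conditions:

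- (a) free occurrences of $x$ are at old positions, and those of $y$ are at new positions;
- (b) an old box at a new position has order less than $\ell$;
- (c) a new box at an old position has order less than $\ell-1$.

The state $e$ is coloured new. A box of $e$ is old if it has order less than $\ell$ or lies inside a box of order less than $\ell$, and new otherwise. Then (a) holds by assumption, (b) holds by construction, and (c) is vacuous.

Now consider a step from a state of colour $\kappa$. Existing boxes and their copies always keep their colours.

Cases (choose) and (descend). The next state gets colour $\kappa$. No remaining position changes colour.

Case (cut). The next state and the boxes $[P_i]$ get colour $\kappa$, so the positions in $P_i$ keep their colours. By Lemma 11(1), the occurrences of $u_i$ lie outside all boxes and have colour $\kappa$. Each $[P_i]$ therefore stands at a position of its own colour, and (b) and (c) ask nothing of it.

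Case (open). Let $\kappa'$ be the colour of $[P]$. The next state gets colour $\kappa'$ and the boxes $[Q_i]$ get colour $\kappa$. Again the positions in $P$ and in the $Q_i$ keep their colours. It remains to check the boxes $[Q_i]$ when $\kappa\neq\kappa'$, using $\mathrm{ord}(Q_i)<\mathrm{ord}(P)$.

- If $\kappa$ is new and $\kappa'$ is old, then $\mathrm{ord}(P)<\ell$ by (b). So $\mathrm{ord}(Q_i)<\ell-1$, as (c) requires.
- If $\kappa$ is old and $\kappa'$ is new, then $\mathrm{ord}(P)<\ell-1$ by (c). So $\mathrm{ord}(Q_i)<\ell$, as (b) requires.

In $e'$, the head $x$ lies outside all boxes, so $e'$ is old by (a). Every free occurrence of $y$ is at a new position. The path from the root to it must therefore enter a new box standing at an old position. By (c), this box has order less than $\ell-1$. ∎

If $e'$ binds a variable $z$ in one of its arguments, then inside that argument the pair $(y,z)$ satisfies the assumptions of the lemma with $\ell-1$ in place of $\ell$. The following pattern lets us iterate.

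**Definition 13.** Let $x\neq y$ be hypotheses not bound in the forest $N$. A *zigzag of length $r\geq1$ from $(x,y)$* in $N$ is a sequence of occurrences of applications $E_1,\dots,E_r$, with heads $w_1,\dots,w_r$, such that:

1. for $j<r$, the application $E_{j+1}$ lies, at any depth, in an argument $\lambda\vec z_j.N_j$ of $E_j$;
2. $w_1=x$, and $w_2=y$ if $r\geq2$;
3. for $j\leq r-2$, the head $w_{j+2}$ is one of the variables $\vec z_j$.

For instance, let $y_0$ and $y_1$ be two hypotheses of type $(p\supset q)\supset p$ in Example 3. The underlined heads in

$$\underline{y_0}\,\langle\lambda z.\,x\langle\lambda y_2.\,\underline{y_1}\,\langle\lambda z'.\,x\langle\lambda y_3.\,\underline z\,\rangle\rangle\rangle\rangle$$

form a zigzag of length 3 from $(y_0,y_1)$.

**Lemma 14 (Zigzag).** Let $\lambda\vec z.N'$ be an argument of an application in a forest $N$, and let $y$ be in $\vec z$. Let $x_0,\dots,x_s$ be distinct hypotheses such that, for each $i$, the forest $N'$ has a zigzag of length $r$ from $(x_i,y)$. If a program of order at most $k$ and width at most $s$ covers $N$, then $r\leq k$.

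*Proof.* We first prove the following by induction on $r$:

> Suppose that a state $e$ covers a forest with a zigzag of length $r$ from $(w_1,w_2)$, that $w_1$ is $\ell$-hidden in $e$, and that $w_2$ occurs in no box of $e$. Then $r\leq\ell$.

Apply $(\ast)$ to the first application $E_1$ of the zigzag. This gives a state $e'=w_1\langle\dots\rangle$. By Lemma 12, $\ell\geq1$ and $w_2$ is $(\ell-1)$-hidden in $e'$. If $r=1$, we are done.

Otherwise, descend into the argument of $e'$ that corresponds to the argument $\lambda\vec z_1.N_1$ of $E_1$ containing $E_2$. We obtain a state $e''$ that covers $N_1$, and $w_2$ is still $(\ell-1)$-hidden in it. The applications $E_2,\dots,E_r$ form a zigzag in $N_1$ from $(w_2,w_3)$, where for $r=2$ we take a fresh variable as $w_3$. For $r\geq3$, the variable $w_3$ is in $\vec z_1$, so by Lemma 11(1) for $e'$ it occurs in no box of $e''$. The induction hypothesis gives $r-1\leq\ell-1$.

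Now consider the program in the statement. By $(\ast)$ and one (descend) step, it leads to a state $e$ that covers $N'$. By Lemma 11(1) for the preceding state, $y$ occurs in no box of $e$. By Lemma 11(3), one of the $s+1$ hypotheses $x_i$ is not exposed in $e$. By Lemma 11(2), this $x_i$ is $k$-hidden. The claim gives $r\leq k$. ∎

### 4.3 The exact orders

For a sequent $\sigma$ of order $m$, put

$$g(\sigma):=\begin{cases}0&\text{if }m\leq2,\\ m-3&\text{if $m\geq3$ is odd and $\sigma$ is small},\\ m-2&\text{otherwise.}\end{cases}$$

**Theorem 15 (Optimality).** Let $\sigma$ be a recurrent sequent of order $m\geq3$.

1. No program of finite width and order less than $m-2$ covers $\mathcal S(\sigma)$. The least recursion order of a λY-term that denotes $\mathcal S(\sigma)$ is exactly $m-2$.
2. Suppose that $\sigma$ is also trim. There are a constant $c$ and, for each $s\geq0$, a proof $t_s$ of $\sigma$ of size at most $c(s+1)$ that is covered by no program of order less than $g(\sigma)$ and width at most $s$. The least recursion order of a λY-term that generates the proofs of $\sigma$ is exactly $g(\sigma)$.

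*Proof.* In both parts, the statement about λY-terms follows from the statement about programs, by Lemma 9 and Propositions 5 and 7.

Let $\sigma=(\Gamma\Rightarrow p)$, and fix $s$. Suppose a branch of the search has arrived at a sequent that declares $w$. By recurrence, we can extend the branch until the goal is the target of $w$, and then apply $w$. We call this *calling* $w$. The least number of steps needed depends only on the goal, the target of $w$ and the set of formulas in the context. There are finitely many such triples, so the number is bounded by a constant depending only on $\sigma$.

Put $b:=m-3$. Some variable of $\Gamma$ has a successor $B$ of order $b$. Call this variable $s+2$ times, each time entering an argument that introduces $B$. This gives hypotheses $x_0,\dots,x_s,y$ of type $B$. Let $\tau$ be the sequent reached by the step that introduces $y$.

From any sequent reachable from $\tau$, and for any $i$, we can build a zigzag of length $b+1$ from $(x_i,y)$ as follows. Put $w_1:=x_i$ and $w_2:=y$, and call $w_1,\dots,w_{b+1}$ in turn. After calling $w_j$ with $j\leq b-1$, enter an argument that binds a variable of order $\mathrm{ord}(w_j)-2$, and take that variable as $w_{j+2}$. After calling $w_b$ (if $b\geq1$), enter any argument. This is possible because, inductively,

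$$\mathrm{ord}(w_j)=b-2\lfloor(j-1)/2\rfloor\ \geq\ b-j+1,$$

which is at least 2 for $j\leq b-1$ and at least 1 for $j=b$. The construction takes a number of steps bounded independently of $s$. The last head $w_{b+1}$ has order 1 if $b$ is odd, and order 0 if $b$ is even.

Proof of 1. The forest $\mathcal S(\tau)$ contains these zigzags for all $i$. By Lemma 14, a program of width at most $s$ that covers $\mathcal S(\sigma)$ has order at least $b+1=m-2$. This holds for every $s$.

Proof of 2. We may assume $g(\sigma)\geq1$. We have to fit $s+1$ zigzags of length $g(\sigma)$, one for each $x_i$, into a single proof of $\tau$.

Case $m$ even. Then $g(\sigma)=b+1$ and $b$ is odd. The last head of each zigzag has an argument, so the branch can be continued. Put the zigzags one after another on this branch.

Case $m$ odd and $\sigma$ small. Then $g(\sigma)=b$. Stop each zigzag at $w_b$, which has an argument, and again put them one after another.

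Case $m$ odd and $\sigma$ large. Then $g(\sigma)=b+1$. Starting from $\tau$, obtain a hypothesis $f$ of arity at least 2, by calls along a chain of successors if none is declared yet. Call $f$, build the zigzag for $x_0$ in its first argument, and continue in its second argument in the same way with $x_1,\dots,x_s$.

Together with the branch from $\sigma$ to $\tau$, each case gives a partial proof of $\sigma$ with $O(s+1)$ applications, and hence $O(s+1)$ open premises. These premises are reachable from $\sigma$, so they have proofs. The least size of such a proof depends only on the goal and the set of formulas in the context, so it is bounded by a constant. Filling them in gives a proof $t_s$ of size $O(s+1)$, and Lemma 14 applies to it with $r=g(\sigma)$. ∎

For Example 3, the theorem gives the orders 3 and 2 announced in the introduction. In particular, the term of Example 6 has the least possible recursion order.

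**Corollary 16 (Threshold).** Fix a recurrent and trim sequent $\sigma$ of order at least 3, and $k\geq0$. Let $W_k(n)$ be the least width of a program of order at most $k$ that covers all proofs of $\sigma$ of size at most $n$. Then $W_k(n)=\Theta(n)$ if $k<g(\sigma)$, and $W_k(n)=O(1)$ if $k\geq g(\sigma)$.

*Proof.* The sum of the finitely many proofs of size at most $n$ is a program of order 0 and width $O(n)$. The linear lower bound is Theorem 15(2). The constant bound follows from Propositions 5 and 7 and Lemma 9. ∎

We end with a consequence that mentions neither sums nor recursion. For a type $A$, write $g(A)$ for $g(\Rightarrow A)$.

**Corollary 17 (Definable surjections).** Let $A$ and $B$ be inhabited types over one atom. Let $F:A\supset B$ be a closed term of the pure simply typed λ-calculus such that every closed term of type $B$ is βη-equal to $Ft$ for some closed $t:A$. Then $g(B)\leq g(A)$. In particular, no type over one atom maps in this way onto all inhabited ones.

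*Proof.* Extend covering to non-atomic types by applying both sides to fresh variables. By Propositions 5 and 7, some closed λY-term $M$ of recursion order at most $g(A)$ generates the proofs of $A$. We show that $FM$ generates the proofs of $B$. As $\Rightarrow B$ is recurrent and trim, Theorem 15(2) then gives the inequality, which is trivial if $B$ has order at most 2.

Say that a term *prunes to* another if the latter results from it by repeatedly replacing a sum with one of its summands. A term covers a proof $t$ iff it is convertible to a term that prunes to $t$. Both directions are by induction on $t$. From left to right, carry out the evaluation inside the chosen summands, keeping the others, and η-expand the arguments. From right to left, use the invariance of covering under conversion.

Let $t$ be a proof of $A$, and let $M'$ be convertible to $M$ and prune to $t$. Then $FM'$ prunes to $Ft$. Sums have atomic type, so no sum stands in the function position of an application. Hence each β-redex of a pruned term comes from a redex of the unpruned term, and contracting both preserves pruning. It follows that $FM'$ reduces to a term that prunes to the β-normal form of $Ft$. We may take $F$ η-long, and then this normal form is η-long too. So $FM$ covers it, and by assumption every proof of $B$ is of this form.

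The last statement holds because $g$ is unbounded on the inhabited types $C\supset p\supset p$. ∎

## 5 Conclusion

The finitary representation of [4], applied to inhabitation problems in [5], needs fixed points at atomic types only. We have measured how much of the work is done by co-contraction. On a recurrent sequent of order $m\geq3$, replacing it by typed recursion takes order exactly $m-2$. Infinite descriptions of finite width do no better. On sequents that are also trim, asking only for the finite proofs saves at most one order.

The closest earlier result on finite proofs is Joly's [7]. Over one atom, he showed that the inhabitants of a type are generated by finitely many combinators exactly when they can be written with boundedly many variables. He also listed the inhabited types with this property: those of order at most 2, and the small ones of order 3. These are the types with $g(A)=0$, so the bottom level of our classification is his. Theorem 15 divides the remaining types into infinitely many levels.

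Hierarchies by order of recursion go back to Damm [3], for languages over first-order signatures. Longley [9] proved that, in PCF, the fixed-point operator at level $k+1$ is not definable from those at lower levels, even with oracles and up to observational equivalence. That operator has a type of level $k+3$, so his theorem already leads one to expect the value $m-2$ for λY-terms denoting certain solution spaces. His obstruction, however, is an infinite nesting of calls, present in the Böhm tree of $Y$ itself. By Example 10, that tree costs nothing in our setting. The same goes for the regular infinite normal forms in the sense of Grabmayer and Rochel [6], who distinguish regularity from expressibility with $\mu$. Zigzags are a different obstruction. They survive free renaming of hypotheses, they occur for every recurrent sequent of order at least 3, and in the trim case they fit into proofs of linear size.

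Other descriptions of the inhabitants of a type include the infinitary grammars of Takahashi, Akama and Hirokawa [12], the context-free grammars of Broda and Damas [1], and the automata of Schubert, Dekkers and Barendregt [11]. Treating the variables of one type together is a familiar idea in this literature, and Proposition 5 is little more than the co-contraction lemma of [4] read as a program. Our boxes are the closures of Krivine's machine [8] written inside the term; Salvati and Walukiewicz [10] used that machine to analyse recursion schemes. Our lower bounds concern descriptions in which the binders of a proof are actual binders at their own types. They say nothing about generating codes of proofs, such as the de Bruijn representations of Böhm trees studied by Clairambault and Murawski [2].

Corollary 17 contrasts with Statman's theorem that every type over one atom has a λ-definable injection into $(p\supset p\supset p)\supset p\supset p$ (see [13]). There is a greatest type for injections, and none for surjections.

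Two questions remain open. For sequents that are not recurrent, Proposition 5 and Lemma 14 still give upper and lower bounds, but we do not know whether the least order is computable. We also do not know whether Corollary 17 extends to generation in Joly's sense: can finitely many combinators, together with all closed terms of $A$, generate the inhabitants of some $B$ with $g(B)>g(A)\geq1$?
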